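# Locality of Doubly Stochastic Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Projecting an affinity matrix onto the doubly stochastic matrices is an effective normalization for spectral clustering. Ding, Lim, Vidal and Haeffele showed that a projection with no false connections splits into independent projections, one per cluster. A single false connection voids this conclusion and, since all rows are coupled, can alter entries throughout a cluster. In this paper we ask how far the alteration reaches. For the inner product affinity and a cluster in a $d$-dimensional subspace, we prove that it drops below $\delta$ within $2^{O(d)}\log(1/\delta)$ steps of the affinity graph. This holds for every finite data set and every regularization parameter, with no assumption on density, separation or the other clusters. A construction from algebraic-geometry codes shows that both the exponential and the logarithm are necessary. If the diagonal of the affinity is set to zero, there may be no decay at all, even for $d=2$.

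## 1. Introduction

Spectral clustering depends heavily on how the affinity matrix is normalized. One principled choice is the $\ell_2$ projection onto the doubly stochastic matrices (Zass & Shashua, 2006), which works particularly well for data on a union of subspaces (Lim et al., 2020). Ding et al. (2022) base their explanation of this success on a decoupling theorem: the projection has no *false connections* (nonzero entries between clusters) exactly when it equals the matrix obtained by projecting each cluster separately.

False connections are nevertheless common, for instance when subspaces intersect. A falsely connected point has less mass to give to its own cluster. Its neighbours compensate, then their neighbours do, and so on. This raises a question that the decoupling theorem leaves open: *is the damage confined to the vicinity of the false connections, or can it spread through the whole cluster?*

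Two lines of work are relevant. First, the projection is a quadratically regularized optimal transport problem (Lorenz et al., 2021). Wiesel & Xu (2024) determine the order of the largest dual variable in self-transport. González-Sanz & Nutz (2026a) prove sup-norm stability of the dual variables when a reference marginal has convex support and a density bounded above and below. Their bounds are global, and the constants blow up as the regularization vanishes. For smooth densities, the local profile of the solution in that limit is also known (González-Sanz & Nutz, 2026b; Wiesel & Xu, 2026). These results do not give spatial decay on a finite data set.

Second, exponential decay of sensitivity is known for banded linear systems (Demko et al., 1984), network flows (Rebeschini & Tatikonda, 2015) and graph-structured programs (Shin et al., 2021). There the rate depends on a condition number, a spectral gap or assumed regularity constants. In our problem the graph is itself an output of the optimization, its degrees are unbounded, and adjacent points can have arbitrarily different length scales.

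**Contributions.** We prove a quantitative decoupling theorem for arbitrary data, entrywise and in spectral norm, whose constants depend only on the dimension of the cluster (Theorem 2.1). We then determine the worst-case reach of a false connection, up to the constant in the exponent (Theorem 2.3). The upper bound rests on showing that the projection of low-dimensional data is never close to bipartite (Proposition 3.4). The lower bound comes from data in dimension $d$ whose projection is exponentially close to bipartite (Proposition 4.1). Finally, we show that locality is lost when self-affinities are removed (Proposition 4.2).

## 2. Approximate Decoupling

### 2.1. Problem Formulation

Let $x_1,\dots,x_n\in\mathbb R^D$ be arbitrary vectors, possibly repeated, and let $K_{ij}=|\langle x_i,x_j\rangle|$. After a linear change of coordinates, this also covers the least squares regression affinity $|X^\top(XX^\top+\mu I)^{-1}X|$ of Lu et al. (2012). For $\eta>0$, let $A^*$ minimize $\|A-K/\eta\|_F$ over nonnegative matrices with all row and column sums equal to $n$.

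Fix a cluster $S\subseteq\{1,\dots,n\}$ whose points lie in a subspace of dimension $d\ge1$. Nothing is assumed about the other points. The *decoupled solution* $A^\circ$ minimizes $\|A-K_{S\times S}/\eta\|_F$ over nonnegative $S\times S$ matrices with row and column sums $n$. It is the block that appears in Theorem 2.2 of Ding et al. (2022).

**Optimality Conditions.** Put
$$\Delta_{ij}=\min_\pm\|x_i\pm x_j\|,\qquad c_{ij}=\Delta_{ij}^2=K_{ii}+K_{jj}-2K_{ij},\qquad t=2n\eta .$$
Note that $\Delta$ satisfies the triangle inequality. By Proposition 2.1 of Ding et al. (2022), a matrix is the projection if and only if it has the form $\eta^{-1}[K_{ij}-\alpha_i-\alpha_j]_+$ and the required row sums. In the variables $K_{ii}-2\alpha_i$, this reads
$$W_{ij}:=2\eta A^\circ_{ij}=[u_i+u_j-c_{ij}]_+,\qquad \sum_{j\in S}W_{ij}=t,\tag{1}$$
$$V_{ij}:=2\eta A^*_{ij}=[v_i+v_j-c_{ij}]_+,\qquad \sum_{j=1}^nV_{ij}=t.\tag{2}$$

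**False Connections and Distance.** For $j\in S$, let $\varepsilon_j=\frac1n\sum_{k\notin S}A^*_{jk}\in[0,1]$ be the fraction of row $j$ spent on false connections. Call $i,j\in S$ *neighbours* if $W_{ij}+V_{ij}>0$, and let $h(i,j)\in[0,\infty]$ be the resulting graph distance.

### 2.2. Locality Analysis

**Theorem 2.1** (Approximate decoupling). *There are absolute constants $C_0,C$ with the following property. For nonempty $U\subseteq S$, let*
$$\mathcal E=\max_{i\in U,\ j\in S}\ \varepsilon_j\,e^{-\gamma h(i,j)},\qquad \gamma=2^{-C_0d}.$$
*Then*

1. $|A^*_{ij}-A^\circ_{ij}|\le 2^{Cd^2}\,\mathcal E^{1/(50d)}\,(A^\circ_{ii}+A^\circ_{jj})/2$ *for all* $i,j\in U$;
2. $\|(A^*-A^\circ)_{U\times U}\|_2\le 2^{Cd}\,\mathcal E^{1/(800d^2)}\,n$.

The proof is in the Appendix. Since $\|A^\circ\|_2=n$, the second bound is also a relative one. With no false connections, $\mathcal E=0$ and we recover exact decoupling. In general, a false connection is harmless if it is weak or far away, however many others there are.

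**Definition 2.2** (Reach). Let $\ell(d,\delta)$ be the least integer $\ell\ge0$ such that, in every instance with a cluster of dimension at most $d$,
$$|A^*_{ij}-A^\circ_{ij}|\le\delta\,(A^\circ_{ii}+A^\circ_{jj})/2$$
whenever $i,j\in S$ are at graph distance at least $\ell$ from every falsely connected point.

**Theorem 2.3** (Reach of a false connection). *There are absolute constants $c_0,C>0$ such that, for $0<\delta\le1/2$,*
$$2^{c_0d}\log\frac1{d\delta}\ \le\ \ell(d,\delta)\ \le\ 2^{Cd}\log\frac1\delta .$$
*The upper bound holds for all $d$, and the lower bound for all sufficiently large $d$.*

*Proof.* Let $U$ consist of the points at distance at least $\ell$ from all falsely connected points. Then $\mathcal E\le e^{-\gamma\ell}$, and Theorem 2.1 gives the upper bound. The lower bound follows from Proposition 4.1 with $\ell=\ell(d,\delta)$. □

**Remark 2.4.** The same argument shows that $2^{O(d)}\log(1/\delta)$ steps suffice for an error of $\delta n$ in spectral norm. Connectivity is protected as well. Beyond the reach, every connection with $A^\circ_{ij}>\delta(A^\circ_{ii}+A^\circ_{jj})/2$ survives in $A^*$.

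## 3. Analysis of the Dual Variables

We write $a\lesssim b$ if $a\le2^{Cd}b$ for an absolute constant $C$. Indices range over $S$ unless stated otherwise.

### 3.1. Local Scales

Define $r_i>0$ by
$$\sum_{j\in S}[r_i-c_{ij}]_+=t.\tag{3}$$
This is the threshold obtained by normalizing row $i$ on its own, as in sparsemax (Martins & Astudillo, 2016).

**Lemma 3.1.** *For every $i\in S$, we have $0<u_i,v_i\le r_i\le(d+5)u_i$.*

In particular, $W_{ii}=2u_i$ and $V_{ii}=2v_i$. Positivity uses the geometry, and can fail for general costs (González-Sanz et al., 2024, Example 4.5). The lemma also limits what false connections can do at short range.

**Corollary 3.2.** *We always have $A^*_{ii}\le(d+5)A^\circ_{ii}$. For $d\ge2$, no factor smaller than $d-1$ is valid.*

*Proof.* The inequality is immediate. For the example, let $m=d-1$ and $t=2+4/m$. Let $S$ consist of the centre and vertices of a regular simplex of circumradius 1 in $\mathbb R^m$. Append a large constant coordinate, so that $\Delta$ is the Euclidean distance. Then (1) holds with $u=1/m$ at the centre and $u=1+1/m$ at the vertices.

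Add $N$ outside points at each vertex. By positivity, $v\le t/N$ for all points there. The centre either has no connection to another point, so that its $v$ is $t/2>1$, or has $v>1-t/N$. Let $N\to\infty$. □

A point can have arbitrarily many neighbours of smaller scale, but neighbours of larger scale are limited.

**Lemma 3.3.** *Let $i\in S$, $\rho>0$, $L\ge0$ and $0<\sigma\le1$.*

1. *Neighbours satisfy $c_{ij}\le r_i+r_j$ and $W_{ij}+V_{ij}\le4\sqrt{r_ir_j}$.*
2. $\#\{j:r_j\ge\rho,\ \Delta_{ij}\le L\sqrt\rho\}\le2(1+3L)^d\,t/\rho$.
3. $\sum_{j:r_j\ge\rho}e^{-\sigma\Delta_{ij}/\sqrt\rho}\le2(4d/\sigma)^d\,t/\rho$.
4. *If $\rho\ge r_i$, then $i$ has $\lesssim t/\rho$ neighbours with $r_j\ge\rho$, and $\sum_{j:r_j\ge\rho}(W_{ij}+V_{ij})\lesssim t\sqrt{r_i/\rho}$.*

Both lemmas are proved in the Appendix. We will also use the standard packing bound: a $\Delta$-ball of radius $Ls$ contains at most $(1+2L)^d$ points of $S$ at pairwise distances greater than $s$. To see this, choose signs that put the points in a Euclidean ball, and compare volumes.

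### 3.2. The Projection Is Far from Bipartite

On a bipartite graph, one can raise the dual variables on one side and lower them on the other without changing the weight of any edge. Such a disturbance travels freely. The usual measure of distance from bipartiteness is the signless Laplacian form (Desai & Rao, 1994). We show that it is bounded below for every data set.

**Proposition 3.4** (Coercivity). *For every $g\in\mathbb R^S$,*
$$\|g\|_*^2:=\sum_j\frac t{u_j}g_j^2\ \lesssim\ Q(g):=\sum_{j,k}\frac{W_{jk}}{u_j+u_k}(g_j+g_k)^2 .$$

*Proof.* For $a\in\mathbb Z$, let level $a$ consist of the $j$ with $2^a\le u_j<2^{a+1}$. In each level choose a maximal set of centres at pairwise distances greater than $2^{a/2}/2$. Assign each point to a centre within that distance. This partitions $S$ into cells, and within a cell $W_{jk}\ge(u_j+u_k)/2$.

Call a cell $P$ of level $a$ *heavy* if $|P|\ge\beta t2^{-a}$, and *light* otherwise, where $\beta$ is chosen below. Since $\frac12\sum_{j,k\in P}(g_j+g_k)^2\ge|P|\sum_{j\in P}g_j^2$, we have
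$$H:=\sum_{j\text{ in a heavy cell}}\frac t{u_j}g_j^2\le Q(g)/\beta .$$

By Lemmas 3.1 and 3.3(4), there is $\Lambda$ with $d+5\le\Lambda\lesssim1$ such that $\sum_{k:u_k>\Lambda u_j}W_{jk}\le t/4$ for all $j$.

Fix $j$ and consider the $k$ with $W_{jk}>0$ and $u_j/8\le u_k\le\Lambda u_j$. They occupy $O(d)$ levels. At level $a$, both $c_{jk}$ and $W_{jk}$ are at most $u_j+u_k<18\cdot2^a$. Hence these points meet at most $21^d$ cells per level, and those in any one light cell contribute at most $18\beta t$ to row $j$. Choose $\beta$, with $1/\beta\lesssim1$, so that these light contributions total at most $t/4$.

Let $T_j$ consist of all $k$ with $u_k<u_j/8$, together with all $k$ in heavy cells with $u_k\le\Lambda u_j$. We have shown that $\sum_{k\in T_j}W_{jk}\ge t/2$. Using $g_j^2\le2(g_j+g_k)^2+2g_k^2$ and then the column sums of $W$,
$$\tfrac12\|g\|_*^2\le\sum_j\sum_{k\in T_j}\frac{W_{jk}}{u_j}\big(2(g_j+g_k)^2+2g_k^2\big)\le2(1+\Lambda)Q(g)+\tfrac14\|g\|_*^2+2\Lambda H .$$
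Rearranging proves the claim. □

### 3.3. Pointwise Decay

Coercivity yields decay in a weighted $\ell_2$ norm, by the method of exponential weights (Agmon, 1982). This is not enough here, because the number of falsely connected points at a given graph distance is unbounded. We therefore truncate the disturbance, which removes all points of very small scale. We also measure it in $\ell_{3/2}$, which makes points of very large scale negligible. The Appendix carries this out and proves the following.

**Proposition 3.5.** *There are absolute constants $C_0,C_1$ with the following property. Let $\gamma=2^{-C_0d}$, $o\in S$ and $0<\lambda\le2^{-C_1d^2}$. If $\varepsilon_je^{-\gamma h(o,j)}\le\lambda^{50d}$ for all $j\in S$, then $|u_o-v_o|\le3\lambda r_o$.*

## 4. Examples

### 4.1. Exponentially Long Reach

We need a nearly bipartite geometric graph of exponential degree. It comes from a coset of a good code that contains many words of weight below the minimum distance. This use of algebraic-geometry codes is borrowed from Dumer et al. (2003); see also Ashikhmin et al. (2001).

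**Proposition 4.1.** *There is $c_0>0$ such that, for all large $d$ and all integers $\ell\ge0$, some instance with unit vectors and a cluster of dimension at most $d$ has a point $i$ at distance at least $\ell$ from every falsely connected point, with*
$$|A^*_{ii}-A^\circ_{ii}|\ge d^{-1}\exp(-2^{-c_0d}\ell)\,A^\circ_{ii}.$$

*Proof.* **The code.** For each $N=15\cdot16^s$ with $s\ge1$, the tower of Garcia & Stichtenoth (1996) provides a function field over $\mathbb F_{256}$ with more than $N$ rational places and genus at most $N/15$. Goppa's construction then gives a linear code $\mathcal C\subset\mathbb F_{256}^N$ of minimum distance at least $N/2$ and dimension at least $N/2-N/15\ge0.43N$. Take the largest such $N$ with $256N+3\le d$, so that $N=\Theta(d)$.

For large $N$, at least $2^{4.9N}$ words have weight $\lfloor0.49N\rfloor$, while $\mathcal C$ has at most $2^{4.56N}$ cosets. So some coset $\mathcal C+y$ contains at least $2^{N/3}$ of these words.

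**The cluster.** Let $\iota:\mathbb F_{256}^N\to\mathbb R^{256N}$ be the one-hot encoding divided by $\sqrt2$, so that squared distance equals Hamming distance. Let $M=22(\ell+2)$. Let $p_a$, $a\in\mathbb Z/2M$, be the vertices of a centred regular polygon with squared side length $N/400$.

Layer $a$ consists of the points $(\iota(z),p_a)$ with $z\in\mathcal C+ay$. This is well defined because the field has characteristic 2. Let $S$ be the union of the layers. For now $c$ denotes squared Euclidean distance; the last step of the proof makes it equal to $\Delta^2$.

For $|b|\le M$ we have $\|p_b-p_0\|^2\ge b^2N/1000$. So $c<N/2$ occurs only between layers at most 22 apart, and $c$ takes at most 23 values in $(N/2-1,N/2)$. Choose $2u$ in this interval at distance at least $1/48$ from every value of $c$. By symmetry, the constant $u$ solves (1) for some $t$.

Given a point of layer $a$, let $k_b$ count the points of layer $a+b$ with $c<2u$. This count does not depend on the point, and
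$$k_b=k_{-b},\qquad k_0=1,\qquad k_b\le1\ \ (b\text{ even}),\qquad k_1\ge2^{N/3},\qquad k_b=0\ \ (22<|b|\le M).$$

**The disturbance.** Let $\Psi(\sigma)=\sum_{|b|\le22}k_b(1+(-1)^b\cosh b\sigma)$, so that $\Psi(0)>0$. At $\sigma=7/\sqrt{k_1}$, the even terms total at most 47 and the odd terms at most $-49$. Hence $\Psi$ has a root $\sigma\in(0,7/\sqrt{k_1})$. For $|a|\le M$ put
$$f_a=\frac1{300}\Big((-1)^a\frac{\cosh\sigma a}{\cosh\sigma M}+2\cdot\mathbf 1_{|a|>M-22}\Big),$$
and set $v=u-f_a$ on layer $a$.

Since $|f_a|\le1/100$, replacing $u$ by $v$ does not change which entries are positive. It lowers each row sum in layer $a$ by $e_a=\sum_bk_b(f_a+f_{a+b})<t$. Because $\Psi(\sigma)=0$, we have $e_a=0$ for $|a|\le M-44$ and $e_a\ge0$ for $|a|\le M-22$. For the remaining layers, every term of $e_a$ is nonnegative.

**The false connections.** Write $e_j$ for the deficit of point $j$, and fix an integer $m\ge t$. For each $j$ with $e_j>0$, add $m$ identical outside points, its *twins*. Give them the dual variable $v'_j=(t-e_j/m)/(2m)\in(0,\frac12]$.

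To position them, append a vector $q\in\mathbb R^2$ to every point of $S$. The twins of $j$ have the coordinates of $j$, with $q$ replaced by a vector $q_j$ satisfying
$$\|q_j\|=\|q\|,\qquad \|q_j-q\|^2=v_j+v'_j-e_j/m>0 .$$
For large $\|q\|$, all inner products are positive, so $c=\Delta^2$. All points have the same norm, which can be rescaled to 1 together with $t$.

A twin of $j$ has weight $e_j/m$ with $j$, and weight $2v_j'$ with each twin of $j$, including itself. Its other weights vanish, since distinct points of $S$ have $c\ge N/400>2$. Thus (2) holds, with $\eta=t/(2n)$.

False connections occur only in layers with $|a|>22\ell$, which are more than $\ell$ steps from layer 0. In layer 0, the relative change of the diagonal is
$$\frac{f_0}u\ge\frac{e^{-\sigma M}}{75N}\ge\frac{e^{-22\sigma\ell}}d .$$
Finally, $22\sigma\le154\cdot2^{-N/6}\le2^{-c_0d}$. □

### 4.2. Removing the Diagonal

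Self-affinities are often removed for robustness to noise (Zhang et al., 2023). Doing so can destroy locality.

**Proposition 4.2.** *Suppose the diagonal of $K$ is replaced by zero. For every $\ell$, there is an instance with $d=2$ and points $i,j$ at distance at least $\ell$ from every falsely connected point such that $|A^*_{ij}-A^\circ_{ij}|=n/4$.*

*Proof.* For unit vectors, (1) and (2) remain valid with $c_{ii}=2$ and the other costs unchanged. Take $M$ large and odd. Let $S$ consist of the planar unit vectors $x_a$ at angles $\pi a/(2M)$, for $-M<a\le M$, indexed modulo $2M$. For small $t$, the constant $u=c_{01}/2+t/4$ solves (1), and $W$ is a cycle with weights $t/2$.

Put $v_a=u-(-1)^a(M/2-|a|)t/4$. For small $t$ the support is still the cycle. Along both arcs from $0$ to $M$, the weights are $t/4,3t/4,\dots,t/4$. So rows $0$ and $M$ lack $t/2$, and all other rows sum to $t$.

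For $j\in\{0,M\}$, add two copies of $x_j\cos\omega_j+\nu\sin\omega_j$, where $\nu$ is a unit normal to the plane and $2-2\cos\omega_j=v_j+t/8$. Give them the dual variable $3t/8$. Each has weight $t/4$ with $x_j$, weight $3t/4$ with its copy, and no other connection when $t$ is small. So (2) holds. Every edge of the cycle has changed by $t/4$, and $M$ is arbitrarily large. □

## 5. Conclusion

The effect of false connections on a doubly stochastic projection decays exponentially along the affinity graph, for every data set. For a $d$-dimensional cluster, the worst-case decay length is $2^{\Theta(d)}$. We have not determined the base of this exponential, nor optimized the powers of $\mathcal E$ in Theorem 2.1. In particular, we do not know whether the error can be bounded linearly in $\mathcal E$.

## A. Additional Proofs

**Proof of Lemma 3.1.** Fix $i$. Let $\mathbb E$ denote the average over independent uniform indices $j,k$ in $\mathcal N=\{j:W_{ij}>0\}$. For $j\in\mathcal N$, put $a_j=W_{ij}$ and $y_j=\pm x_j-x_i$, with the sign chosen so that $\|y_j\|^2=c_{ij}$. Write $\bar a=\mathbb Ea_j=t/|\mathcal N|$ and $\bar y=\mathbb Ey_j$.

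Since $c_{jk}\le\|y_j-y_k\|^2$, we have $W_{jk}\ge[G_{jk}]_+$, where
$$G_{jk}=u_j+u_k-\|y_j-y_k\|^2=a_j+a_k-2u_i+2\langle y_j,y_k\rangle .$$
The row sums of $W$ give
$$\bar a\ge\mathbb E[G_{jk}]_+\ge\mathbb EG_{jk}=2\bar a-2u_i+2\|\bar y\|^2.\tag{4}$$
Thus $2u_i\ge\bar a>0$. This step does not use the dimension, so it also shows that $v>0$ on the whole data set. Dropping $u_j$ and $v_j$ from (1) and (2) and comparing with (3) gives $u_i,v_i\le r_i$.

For the last inequality, let $p$ minimize $\mathbb E\|y_j-p\|$ over the subspace, and let $s$ be the minimum value. The optimality condition provides vectors $\psi_j$ in the subspace with
$$\|\psi_j\|\le1,\qquad \mathbb E\psi_j=0,\qquad \langle\psi_j,y_j-p\rangle=\|y_j-p\|.$$
Average the inequality $2[G_{jk}]_+\ge G_{jk}(1+\langle\psi_j,\psi_k\rangle)$, and use the first inequality and the identity in (4). This gives
$$u_i\ge\|\bar y\|^2+\|\mathbb Ey_j\psi_j^\top\|_F^2\ge\|\bar y\|^2+s^2/d,$$
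because the matrix has trace $s$ and rank at most $d$. By Cauchy–Schwarz, $\|p\|\le s+\|\bar y\|\le\sqrt{(d+1)u_i}$.

Let $R=(d+5)u_i$, so that $\|p\|\le\sqrt R$. For every $y$,
$$\min(R,\|y\|^2)\le\sqrt R\,\|y-p\|+\langle y,p\rangle .$$
For $\|y\|^2\le R$, this follows from $\|y\|^2=\langle y,y-p\rangle+\langle y,p\rangle$. It extends to all $y$ because the right side is nondecreasing along rays from $p$. Averaging,
$$\mathbb E\min(R,\|y_j\|^2)\le\sqrt R\,(s+\|\bar y\|)\le\sqrt{(d+5)(d+1)}\,u_i\le(d+3)u_i .$$
Hence $\mathbb E[R-c_{ij}]_+\ge2u_i\ge\bar a$. So $\sum_j[R-c_{ij}]_+\ge t$, which means $r_i\le R$. □

**Proof of Lemma 3.3.** (1) The first claim follows from Lemma 3.1. For the second, if $\Delta_{ik}\le\sqrt{r_i}$, the triangle inequality gives $(\sqrt{r_i}+\Delta_{ij})^2-c_{jk}\ge r_i-c_{ik}$. Summing over such $k$ shows that $\sqrt{r_j}\le\sqrt{r_i}+\Delta_{ij}$, and the same holds with $i,j$ exchanged. Thus $W_{ij}$ and $V_{ij}$ are at most $r_i+r_j-(\sqrt{r_i}-\sqrt{r_j})^2=2\sqrt{r_ir_j}$.

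(2) Take a maximal subset of the set in question with pairwise distances greater than $\sqrt{\rho/2}$. It has at most $(1+3L)^d$ elements. By (3), at most $2t/\rho$ points lie within $\sqrt{\rho/2}$ of each of them.

(3) By (2), the sum is at most $(2t/\rho)\int_0^\infty\sigma e^{-\sigma L}(1+3L)^d\,dL$. Expanding and using $k!\le d^k$ for $k\le d$ bounds the integral by $(1+3d/\sigma)^d$.

(4) By (1) and (2), at most $2\cdot7^dt/\rho$ neighbours have $r_j\in[\rho,2\rho)$. Each has $W_{ij}+V_{ij}\le4\sqrt{2\rho r_i}$. Sum over $\rho,2\rho,4\rho,\dots$ □

**Proof of Proposition 3.5.** Rescale the data and $\eta$ so that $r_o=1$. Let $f=u-v$ and $F=W-V$ on $S$. Then $|f_j|\le r_j$, and
$$F_{jk}=\theta_{jk}(f_j+f_k),\qquad\sum_kF_{jk}=\varepsilon_jt.\tag{5}$$
Here $\theta_{jk}\in[0,1]$ is a difference quotient of $[\cdot]_+$, defined to be $\mathbf 1_{W_{jk}>0}$ when $f_j+f_k=0$. It is symmetric and vanishes unless $j,k$ are neighbours. Moreover,
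$$\theta_{jk}\ge W_{jk}/(u_j+u_k).\tag{6}$$
Indeed, $\theta_{jk}=1$ if $W_{jk}$ and $V_{jk}$ are both positive. If $W_{jk}>0=V_{jk}$, then $\theta_{jk}=W_{jk}/(f_j+f_k)$, and $0<f_j+f_k\le u_j+u_k$.

*Step 1: The test function.* Write $s^{\langle p\rangle}=\operatorname{sgn}(s)|s|^p$. Let $R=\lambda^{-22}$ and $\Omega=\{j:r_j\le R\}$, and define
$$\phi_j=e^{-\gamma h(o,j)-\gamma\Delta_{oj}/\sqrt R},\qquad z_j=\operatorname{sgn}(f_j)[|f_j|-\lambda]_+,\qquad w_j=\phi_jz_j\mathbf 1_{j\in\Omega},\qquad g_j=w_j^{\langle3/4\rangle}.$$
Then $|w_j|\le\phi_jR\le R$, and $w_j=0$ unless $r_j\ge\lambda$. Assume $\gamma\le1/60$. Neighbours in $\Omega$ have $\Delta_{jk}\le\sqrt{2R}$, and therefore
$$|\phi_j-\phi_k|\le3\gamma\phi_k.\tag{7}$$

Multiplying the row identity in (5) by $\phi_jw_j^{\langle1/2\rangle}$ and summing gives
$$I:=\sum_{j,k\in\Omega}\phi_jw_j^{\langle1/2\rangle}F_{jk}\le\sqrt R\,(B_1+B_2),\tag{8}$$
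where
$$B_1=t\sum_{j:r_j\ge\lambda}\phi_j\varepsilon_j,\qquad B_2=\sum_{j\in\Omega,\ k\notin\Omega}\phi_j(W_{jk}+V_{jk}).$$

*Step 2: The energy estimate.* If $w_j\ne0$, then $f_j-z_j=\lambda\operatorname{sgn}w_j$, while always $|f_k-z_k|\le\lambda$. Hence $w_j^{\langle1/2\rangle}(f_j+f_k)\ge w_j^{\langle1/2\rangle}(z_j+z_k)$. On $\Omega$ we also have $\phi_j(z_j+z_k)=w_j+w_k+(\phi_j-\phi_k)z_k$. Symmetrizing and using (7),
$$I\ge\frac12\sum_{j,k\in\Omega}\theta_{jk}(w_j+w_k)\big(w_j^{\langle1/2\rangle}+w_k^{\langle1/2\rangle}\big)-3\gamma\sum_{j,k\in\Omega}\theta_{jk}|w_j|^{1/2}|w_k| .$$

For the first sum we use the Stroock–Varopoulos inequality
$$(a+b)\big(a^{\langle1/2\rangle}+b^{\langle1/2\rangle}\big)\ge\tfrac89\big(a^{\langle3/4\rangle}+b^{\langle3/4\rangle}\big)^2,$$
which is Cauchy–Schwarz applied to $\int_{-b}^a|s|^{-1/4}ds$. For the second we use
$$|w_j|^{1/2}|w_k|\le\max(g_j^2,g_k^2)\le2(g_j+g_k)^2+2\min(g_j^2,g_k^2).$$
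Charging each pair to its endpoint of smaller $r$, Lemma 3.3(4) gives
$$\sum_{j,k}\theta_{jk}\min(g_j^2,g_k^2)\lesssim\sum_j\frac t{r_j}g_j^2\le\|g\|_*^2.$$
Therefore
$$J:=\sum_{j,k\in\Omega}\theta_{jk}(g_j+g_k)^2\lesssim\sqrt R\,(B_1+B_2)+\gamma\|g\|_*^2 .$$

On the other hand, Proposition 3.4 and (6) give $\|g\|_*^2\lesssim J+\sqrt R\,B_2$. Here the pairs with $j\in\Omega$ and $k\notin\Omega$ are bounded using $g_j^2\le\phi_jR^{3/2}$ and $u_k\ge R/(d+5)$.

The implied constants so far do not depend on $\gamma$. We can thus fix $\gamma=2^{-C_0d}$ small enough to absorb the term $\gamma\|g\|_*^2$, which leaves
$$\|g\|_*^2\lesssim\sqrt R\,(B_1+B_2).\tag{9}$$

*Step 3: The source terms.* Let $P=(4d/\gamma)^d=2^{O(d^2)}$. The hypothesis and Lemma 3.3(3), with $\rho=\lambda$ and $\sigma=\gamma\sqrt{\lambda/R}$, give
$$\sqrt R\,B_1\le2Pt^2\lambda^{50d}(R/\lambda)^{d/2+1}\le2Pt^2\lambda^{11}.$$

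For $B_2$, group the $k$ by $r_k\in[\rho,2\rho)$, with $\rho=R,2R,4R,\dots$ A neighbour $j\in\Omega$ of such a $k$ has $\Delta_{jk}\le\sqrt{3\rho}$, so
$$\phi_j\le e^{-\gamma\Delta_{oj}/\sqrt\rho}\le2e^{-\gamma\Delta_{ok}/\sqrt\rho}.$$
The columns of $W+V$ sum to at most $2t$. By Lemma 3.3(3), the group contributes at most $8Pt^2/\rho$. Summing over groups gives $\sqrt R\,B_2\le16Pt^2\lambda^{11}$.

For $C_1$ large enough, (9) now yields
$$\|g\|_*^2\le\lambda^{10}t^2.\tag{10}$$

*Step 4: The pointwise bound.* Let $\mathcal B=\{j:|f_j|>2\lambda\}$ and $b=\sum_{j\in\mathcal B}(W_{oj}+V_{oj})$. By Lemma 3.3(4), the $j$ with $r_j\ge\lambda^{-4}$ contribute $\lesssim\lambda^2t$ to $b$.

Any other neighbour $j\in\mathcal B$ of $o$ lies in $\Omega$, and has $\phi_j\ge1/2$ and $|w_j|\ge\lambda/2$. It contributes at least $t\lambda^4(\lambda/2)^{3/2}$ to $\|g\|_*^2$, and at most $4\lambda^{-2}$ to $b$. By (10),
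$$b\lesssim\lambda^2t+\lambda^{-8}\|g\|_*^2/t\lesssim\lambda^2t .$$

Suppose that $|f_o|>3\lambda$. For $j\notin\mathcal B$, the number $f_o+f_j$ has the sign of $f_o$ and modulus at least $\lambda$. So (5) gives
$$\lambda\sum_{j\notin\mathcal B}\theta_{oj}\le\varepsilon_ot+b\lesssim\lambda^2t .$$
By Lemma 3.3(4), choose $1\le\Lambda\lesssim1$ with $\sum_{j:r_j\ge\Lambda}W_{oj}\le t/4$. For large $C_1$ we also have $b\le t/4$, and then (6) gives $\sum_{j\notin\mathcal B}\theta_{oj}\ge t/(2+2\Lambda)$. Together these imply $1\lesssim\lambda$, which is false for large $C_1$. □

**Proof of Theorem 2.1.** We may assume $C_1\ge2$. Put $\tau=\min(1,2^{C_1d^2}\mathcal E^{1/(50d)})$. Then $|f_i|\le\tau r_i$ for all $i\in U$. If $\tau=1$, this follows from Lemma 3.1. Otherwise apply Proposition 3.5 with $\lambda=\mathcal E^{1/(50d)}$, or with $\lambda\to0$ if $\mathcal E=0$. Statement 1 follows, since
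$$|F_{ij}|\le|f_i|+|f_j|\le\tau(d+5)(W_{ii}+W_{jj})/2 .$$

For statement 2, we may assume $\tau>0$. The Schur test gives
$$\|F_{U\times U}\|_2\le\max_{i\in U}\sum_{j\in U}|F_{ij}|\,(r_j/r_i)^{1/4}.$$
Fix $i$, rescale so that $r_i=1$, and let $\Lambda=\tau^{-1/(4d)}$. We split the sum into three parts.

- The terms with $r_j<1/\Lambda$ total at most $2t\Lambda^{-1/4}$, by the row sums.
- The terms with $r_j\ge\Lambda$ total $\lesssim t\Lambda^{-1/4}$, by Lemma 3.3(4) summed over dyadic ranges.
- The remaining neighbours number $\lesssim t\Lambda^{d+1}$, by Lemma 3.3(1) and (2). Each contributes at most $2\tau\Lambda^{5/4}$, so they total $\lesssim t\tau\Lambda^{d+9/4}\le t\Lambda^{-1/4}$.

Hence $\|F_{U\times U}\|_2\lesssim t\,\tau^{1/(16d)}\lesssim t\,\mathcal E^{1/(800d^2)}$. Dividing by $2\eta$ completes the proof. □
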